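# A Short Proof of the Regret Bounds for Order-Preserving Losses in Learning to Rank

Claude

*Autonomous unpublished manuscript*

**Abstract** A scoring function is trained with a surrogate loss, but it is judged by the ranking obtained when its scores are sorted. Calauzènes, Usunier and Gallinari bounded the regret in any DCG-like performance measure by the regret of pointwise, pairwise and Bregman surrogates. Their proof rests on an induction which rearranges the predicted ranking and changes the performance measure at each step.

In this paper, we obtain these bounds, with the same constant and for all exponents, from one greedy rule: select the misordered pair with the largest utility gap, remove it, and repeat. A single argument then covers the three families of losses. We also give short proofs of the accompanying calibration results, including the negative result for the Average Precision and the Expected Reciprocal Rank, which we establish from three items on.

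**Keywords** Learning to rank; surrogate regret bounds; calibration; greedy matching

## 1 Introduction

Many ranking systems assign a score to each of $n$ items and display the items by decreasing score. The result is often evaluated by a positional measure such as the Discounted Cumulative Gain (DCG), which weights the utility of the item at rank $k$ by a non-increasing factor $\phi(k)$. Such a measure is piecewise constant in the scores, so training relies on a surrogate loss. One then wants to know how much ranking performance can be lost when the surrogate risk is nearly minimal.

This question was answered for regression losses in [7] and for Bregman divergences in [11]. Calauzènes, Usunier and Gallinari [6] treated all positional measures, together with pointwise and pairwise losses whose minimizers need not estimate the utilities. Their main result [6, Theorems 5.2–5.4] has the form

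$$
\text{ranking regret}\;\le\; c\,C_\phi(p)\,(\text{surrogate regret})^{1/q},\qquad \tfrac1p+\tfrac1q=1 .
$$

Here $c$ and $q$ depend on the loss, and $C_\phi(p)$ is the $\ell_p$-norm of the numbers

$$
w_t=\phi(t)-\phi(n+1-t),\qquad 1\le t\le \lfloor n/2\rfloor .
$$

The difficulty is combinatorial: the ranking regret has to be charged to misordered pairs which have no item in common.

In this paper, we show that the pairs can be chosen greedily. If $d_1\ge d_2\ge\cdots$ are the utility gaps of the selected pairs, then the ranking regret is at most $\sum_t w_td_t$. Hölder's inequality turns this directly into the bound above. The whole proof consists of Lemma 4.1 and Section 5.2, and it uses no result of [6].

Section 2 sets up the framework. Sections 3 and 4 deal with calibration and uniform calibration, and the latter contains the greedy lemma. The main theorem is stated and proved in Section 5. In Section 6, we compare the argument with earlier work.

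## 2 Performance Measures, Losses and Regrets

*Notation* The items are $1,\dots,n$, with $n\ge2$. A ranking is a permutation $\sigma$, where $\sigma(k)$ is the item at rank $k$. For $\mathbf s\in\mathbb R^n$, $\operatorname{argsort}(\mathbf s)$ is the set of rankings with $s_{\sigma(1)}\ge\dots\ge s_{\sigma(n)}$.

### 2.1 Definitions

We work in the framework of [6]. Given a supervision space $\mathcal Y$, a *performance measure* is a measurable function $r(y,\sigma)\ge0$, and a *scoring loss* is a measurable function $\ell(y,\mathbf s)\ge0$. We write $r(y,\mathbf s)$ for the average of $r(y,\sigma)$ over $\sigma\in\operatorname{argsort}(\mathbf s)$.

**Definition 2.1 (Positional Measure)** *The measure $r$ is a $(\mathbf u,\phi)$-generalized positional performance measure (GPPM) if*

$$
r(y,\sigma)=b(y)+\sum_{k=1}^n\phi(k)\,u_{\sigma(k)}(y),
$$

*where $\mathbf u:\mathcal Y\to\mathbb R_+^n$ is measurable, $\phi(1)\ge\dots\ge\phi(n)\ge0$ and $\phi(1)>0$.*

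Throughout, $\Pi$ is a set of distributions on $\mathcal Y$ under which the expectations we write are finite. For $\pi\in\Pi$, let $R(\pi,\cdot)$, $L(\pi,\cdot)$ and $\mathbf U=\mathbf U(\pi)$ be the expectations of $r(y,\cdot)$, $\ell(y,\cdot)$ and $\mathbf u(y)$. The *inner regrets* are

$$
\operatorname{reg}_r(\pi,\mathbf s)=\max_\sigma R(\pi,\sigma)-R(\pi,\mathbf s),\qquad
\operatorname{reg}_\ell(\pi,\mathbf s)=L(\pi,\mathbf s)-\inf L(\pi,\cdot).
$$

A pair $(i,j)$ is *misordered* by $\mathbf s$ if $U_i>U_j$ and $s_i\le s_j$. Its *gap* is $U_i-U_j$. We denote by $\gamma(\pi,\mathbf s)$ the largest gap of a misordered pair, with $\gamma=0$ if there is none.

### 2.2 Calibration and Risks

**Definition 2.2 (Calibration)** *The loss $\ell$ is $r$-calibrated on $\Pi$ if, for all $\varepsilon>0$ and $\pi\in\Pi$, there is $\delta>0$ such that $\operatorname{reg}_\ell(\pi,\mathbf s)<\delta$ implies $\operatorname{reg}_r(\pi,\mathbf s)<\varepsilon$. It is uniformly $r$-calibrated if $\delta$ can be chosen independently of $\pi$.*

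A distribution $P$ on $\mathcal X\times\mathcal Y$ is *of type $\Pi$* if its conditional distributions $\pi_x=P(\cdot\,|\,x)$ belong to $\Pi$. For a measurable $\mathbf f:\mathcal X\to\mathbb R^n$, put

$$
\mathcal R(P,\mathbf f)=\mathbb E\,r(y,\mathbf f(x)),\qquad \mathcal L(P,\mathbf f)=\mathbb E\,\ell(y,\mathbf f(x)),
$$

and let $\overline{\mathcal R}(P)=\sup_{\mathbf f}\mathcal R(P,\mathbf f)$ and $\underline{\mathcal L}(P)=\inf_{\mathbf f}\mathcal L(P,\mathbf f)$.

As in [6], $\mathcal Y$ is Polish and $\mathcal X$ is a complete measurable space in the sense of [12]. By measurable selection [12, Theorem 3.2], the function $x\mapsto\inf L(\pi_x,\cdot)$ is then measurable, and

$$
\underline{\mathcal L}(P)=\int\inf L(\pi_x,\cdot)\,dP_{\mathcal X}(x). \tag{1}
$$

This standard fact serves only to pass from inner regrets to risks.

## 3 Order-Preserving Losses and Calibration

This section recalls the qualitative theory. The main theorem does not depend on it.

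**Definition 3.1 (Order-Preserving Loss [3, 6])** *The loss $\ell$ is order-preserving w.r.t. $\mathbf u$ on $\Pi$ if, for each $\pi\in\Pi$, there is $\delta>0$ such that $\operatorname{reg}_\ell(\pi,\mathbf s)<\delta$ implies $\gamma(\pi,\mathbf s)=0$.*

**Theorem 3.2** ([6, Theorem 3.2]) *Let $r$ be a $(\mathbf u,\phi)$-GPPM. A loss which is order-preserving w.r.t. $\mathbf u$ on $\Pi$ is $r$-calibrated on $\Pi$. The converse holds if $\phi$ is strictly decreasing.*

*Proof* If $\gamma=0$, every ranking in $\operatorname{argsort}(\mathbf s)$ sorts $\mathbf U$, so it is optimal by the rearrangement inequality. Conversely, if $(i,j)$ is misordered, at least half of these rankings put $j$ ahead of $i$. Exchanging the two items in each of them gives

$$
\operatorname{reg}_r(\pi,\mathbf s)\ \ge\ \tfrac12\min_{k<n}\big(\phi(k)-\phi(k+1)\big)\,\gamma(\pi,\mathbf s). \tag{2}
$$

For fixed $\pi$, $\gamma$ takes finitely many values, so a small enough ranking regret forces $\gamma=0$. □

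The Average Precision (AP) and the Expected Reciprocal Rank (ERR) behave differently.

**Theorem 3.3** (cf. [6, Theorem 3.3]) *Let $n\ge3$ and $\mathcal Y=\{0,1\}^n$. Suppose that $u_i(y)\neq u_j(y)$ for some $i,j,y$. A loss which is order-preserving w.r.t. $\mathbf u$ on all distributions is calibrated with neither the AP nor the ERR.*

The proof is in Appendix A.1. The condition on $\mathbf u$ is tacit in [6], and it is necessary. Without it $\gamma$ is always zero, so every loss is order-preserving, including the calibrated loss $1-r$.

## 4 Greedy Matching and Uniform Calibration

Fix $\pi$ and a ranking $\sigma$. Call $(i,j)$ an *inversion* if $U_i>U_j$ and $\sigma$ puts $j$ ahead of $i$. Consider the following procedure:

> While the remaining items contain an inversion, select one with the largest gap and delete its two items.

The selected pairs are disjoint. Let $d_t$ be the gap selected at step $t$, with $d_t=0$ once the procedure has stopped.

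**Lemma 4.1** *For every $(\mathbf u,\phi)$-GPPM,*

$$
\max_\nu R(\pi,\nu)-R(\pi,\sigma)\ \le\ \sum_{t=1}^{\lfloor n/2\rfloor}w_t\,d_t .
$$

*Proof* Let $\nu$ be the optimal ranking which sorts $\mathbf U$ and breaks ties as $\sigma$ does. Put $G_k=\sum_{l\le k}(U_{\nu(l)}-U_{\sigma(l)})$, and fix $k$. Let $A$ be the set of items in the top $k$ of $\nu$ but not of $\sigma$, and $B$ the set of those in the top $k$ of $\sigma$ but not of $\nu$. Then

$$
|A|=|B|=m\le\min(k,n-k),\qquad G_k=\sum_{a\in A}U_a-\sum_{b\in B}U_b .
$$

Every pair in $A\times B$ is ordered differently by $\nu$ and $\sigma$, so it is an inversion.

As long as some $a\in A$ and some $b\in B$ remain, the procedure continues, and the pair $(i,j)$ it selects contains at most one item of each set. Indeed, if $i,j\in A$, the inversion $(i,b)$ has a larger gap, and if $i,j\in B$, so does $(a,j)$.

Hence, at the start of step $t\le m$, each set has lost at most $t-1$ items. One of the $t$ best items of $A$ and one of the $t$ worst items of $B$ are still available, so

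$$
d_t\ \ge\ (t\text{-th largest utility in }A)-(t\text{-th smallest utility in }B).
$$

Summing over $t\le m$ gives $G_k\le d_1+\dots+d_{\min(k,n-k)}$. Since $G_n=0$, summation by parts yields

$$
R(\pi,\nu)-R(\pi,\sigma)=\sum_{k=1}^{n-1}\big(\phi(k)-\phi(k+1)\big)G_k
\le\sum_{t=1}^{\lfloor n/2\rfloor}d_t\sum_{k=t}^{n-t}\big(\phi(k)-\phi(k+1)\big).
$$

The inner sum telescopes to $w_t$. □

A first consequence is the criterion of [6] for uniform calibration.

**Theorem 4.2** ([6, Theorem 4.2]) *Let $r$ be a $(\mathbf u,\phi)$-GPPM. Suppose that for every $\varepsilon>0$ there is $\delta>0$ such that, for all $\pi\in\Pi$ and all $\mathbf s$, $\operatorname{reg}_\ell(\pi,\mathbf s)<\delta$ implies $\gamma(\pi,\mathbf s)<\varepsilon$. Then $\ell$ is uniformly $r$-calibrated on $\Pi$. The converse holds if $\phi$ is strictly decreasing.*

*Proof* Every inversion of a ranking in $\operatorname{argsort}(\mathbf s)$ is misordered by $\mathbf s$. Lemma 4.1 therefore gives $\operatorname{reg}_r\le C_\phi(1)\,\gamma$. The converse follows from (2). □

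When $\mathcal Y$ is finite, calibration is automatically uniform ([6, Corollary 4.5]; see also [8, Theorem 1]). Appendix A.2 gives the short compactness argument.

## 5 Surrogate Regret Bounds

### 5.1 The Bounds for Three Families of Losses

Fix a $(\mathbf u,\phi)$-GPPM, $c>0$ and $q\ge1$. We consider the following three assumptions, each required for all $\pi\in\Pi$.

**(a) Pointwise losses.** The loss is $\ell(y,\mathbf s)=\sum_i\lambda(u_i(y),s_i)$. With $\Lambda_i(z)=\mathbb E_\pi\lambda(u_i(y),z)$, we have, whenever $U_i>U_j$ and $s_i\le s_j$,

$$
(U_i-U_j)^q\le c^q\big(\Lambda_i(s_i)-\inf\Lambda_i+\Lambda_j(s_j)-\inf\Lambda_j\big).
$$

**(b) Bregman divergences.** The loss is $\ell(y,\mathbf s)=B_\psi(\mathbf u(y)\,\|\,\mathbf g(\mathbf s))$, where

$$
B_\psi(\mathbf v\|\mathbf z)=\psi(\mathbf v)-\psi(\mathbf z)-\langle\nabla\psi(\mathbf z),\mathbf v-\mathbf z\rangle .
$$

The function $\psi$ is differentiable and $\mu$-strongly convex on the convex set $\Gamma=\mathbf g(\mathbb R^n)\supseteq\mathbf u(\mathcal Y)$, so that $B_\psi(\mathbf v\|\mathbf z)\ge\frac\mu2\|\mathbf v-\mathbf z\|_2^2$. Moreover, $s_i\le s_j$ implies $g_i(\mathbf s)\le g_j(\mathbf s)$. In this case $q=2$ and $c=2/\sqrt\mu$.

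**(c) Pairwise losses.** The loss is $\ell(y,\mathbf s)=\sum_{i<j}\lambda(u_i(y),u_j(y),s_i-s_j)$. With $\Lambda_{ij}(z)=\mathbb E_\pi\lambda(u_i(y),u_j(y),z)$, we have $\inf L(\pi,\cdot)=\sum_{i<j}\inf\Lambda_{ij}$ and, whenever $z(U_i-U_j)\le0$,

$$
|U_i-U_j|^q\le c^q\big(\Lambda_{ij}(z)-\inf\Lambda_{ij}\big).
$$

**Theorem 5.1 (Main Theorem;** [6, Theorems 5.2, 5.3 and 5.4]**)** *Assume (a), (b) or (c), and let $p\in(1,\infty]$ satisfy $1/p+1/q=1$. For every $P$ of type $\Pi$ with $\overline{\mathcal R}(P)$ and $\underline{\mathcal L}(P)$ finite, and every measurable $\mathbf f$,*

$$
\overline{\mathcal R}(P)-\mathcal R(P,\mathbf f)\ \le\ c\,C_\phi(p)\,\big(\mathcal L(P,\mathbf f)-\underline{\mathcal L}(P)\big)^{1/q}.
$$

Table 1 lists the examples of [6]. Their constants are verified in Appendix A.3.

**Table 1** Losses satisfying (a) or (c) with $q=2$. Where $\eta$ appears, the utilities lie in $[0,\eta]$. The number $M$ bounds $\|\mathbf U(\pi)\|_\infty$ on $\Pi$, and $\tau,\alpha>0$. The function $\varphi_\alpha$ is defined by $\varphi_\alpha(0)=0$ and $\varphi_\alpha'(z)=\min(1,z_+/\alpha)$.

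| Loss | $\lambda$ | $c$ |
|---|---|---|
| Pointwise squared | $(v-z)^2$ | $\sqrt2$ |
| Pointwise logistic | $v\log(1+e^{-z})+(\eta-v)\log(1+e^{z})$ | $\sqrt\eta$ |
| Pointwise exponential | $ve^{-z}+(\eta-v)e^{z}$ | $\sqrt\eta$ |
| Square hinge | $v(\tau-z)_+^2+(\eta-v)z_+^2$ | $\sqrt{2\eta}/\tau$ |
| Differentiable hinge | $v\varphi_\alpha(1-z)+(\eta-v)\varphi_\alpha(z)$ | $2\max(1,\alpha)\sqrt{\eta/\alpha}$ |
| Pairwise squared | $(v-v'-z)^2$ | $1$ |
| Pairwise logistic | $v\log(1+e^{-z})+v'\log(1+e^{z})$ | $2\sqrt M$ |
| Pairwise exponential | $ve^{-z}+v'e^{z}$ | $2\sqrt M$ |

*Remark 1 (The assumptions)* These are the assumptions of [6], with two conventions made explicit. First, the inequality in (c) is written there for the orientation $U_i>U_j$. Second, the monotonicity in (b) is written there with strict inequalities, for an invertible $\mathbf g$. That version implies ours when $\mathbf g$ is continuous, and the proof in [6] also needs the case of ties.

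With no condition on ties, the bound would be false. Let $\mathbf z_m=(m,\min(m,0))$ for $m\in\mathbb Z$, and let $\mathbf g$ send each $\mathbf z_m$ to $\mathbf z_{m+1}$ and fix the rest of $\mathbb R^2$. This bijection preserves strict inequalities. For $\mathbf u\equiv(1,0)$, the score $(0,0)$ has surrogate regret $0$ and ranking regret $w_1/2$.

### 5.2 Proof of the Main Theorem

Fix $\pi\in\Pi$ and $\mathbf s$. We first share the surrogate regret among the items. That is, we find $e_1,\dots,e_n\ge0$ such that

$$
\sum_ie_i\le\operatorname{reg}_\ell(\pi,\mathbf s),\qquad (U_i-U_j)^q\le c^q(e_i+e_j)\ \text{ for every misordered }(i,j). \tag{3}
$$

Under (a) and (c), this is immediate from the assumption, taking respectively

$$
e_i=\Lambda_i(s_i)-\inf\Lambda_i\qquad\text{and}\qquad e_i=\sum_{j>i}\big(\Lambda_{ij}(s_i-s_j)-\inf\Lambda_{ij}\big).
$$

Under (b), write $\mathbf z=\mathbf g(\mathbf s)$ and take $e_i=\frac\mu2(U_i-z_i)^2$. The mean $\mathbf U$ lies in the convex set $\Gamma$, so $\mathbf U=\mathbf g(\mathbf s^*)$ for some $\mathbf s^*$. The difference $\ell(y,\mathbf s)-\ell(y,\mathbf s^*)$ is affine in $\mathbf u(y)$, whence

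$$
\operatorname{reg}_\ell(\pi,\mathbf s)\ge L(\pi,\mathbf s)-L(\pi,\mathbf s^*)=B_\psi(\mathbf U\|\mathbf z)\ge\sum_ie_i .
$$

A misordered pair has $z_i\le z_j$, so

$$
(U_i-U_j)^2\le\big((U_i-z_i)+(z_j-U_j)\big)^2\le2(U_i-z_i)^2+2(U_j-z_j)^2 . \tag{4}
$$

The right-hand side equals $\frac4\mu(e_i+e_j)$, which proves (3).

Now run the greedy procedure on any $\sigma\in\operatorname{argsort}(\mathbf s)$. The selected pairs are disjoint and misordered by $\mathbf s$, so (3) gives $\sum_td_t^q\le c^q\operatorname{reg}_\ell(\pi,\mathbf s)$. By Lemma 4.1 and Hölder's inequality,

$$
\max_\nu R(\pi,\nu)-R(\pi,\sigma)\le\sum_tw_td_t\le c\,C_\phi(p)\operatorname{reg}_\ell(\pi,\mathbf s)^{1/q}.
$$

Averaging over $\sigma$ gives the same bound for $\operatorname{reg}_r(\pi,\mathbf s)$. Finally, by Jensen's inequality,

$$
\overline{\mathcal R}(P)-\mathcal R(P,\mathbf f)\le\int\operatorname{reg}_r(\pi_x,\mathbf f(x))\,dP_{\mathcal X}
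\le c\,C_\phi(p)\Big(\int\operatorname{reg}_\ell(\pi_x,\mathbf f(x))\,dP_{\mathcal X}\Big)^{1/q}.
$$

By (1), the last integral is $\mathcal L(P,\mathbf f)-\underline{\mathcal L}(P)$. □

## 6 Discussion and Related Work

*Earlier Proofs of Regret Bounds* The arguments of [7] and [11] measure the distance between the expected utilities and a transform of the scores. They apply to regression-type losses, whereas (a) and (c) provide no such transform. The only earlier proof we know in the generality of Theorem 5.1 is that of [6]. The idea of combining disjoint misordered pairs with Hölder's inequality belongs to that paper.

Our proof removes three of its steps.

- The pairs of [6, Lemma 4.1] are built by induction on $n$. Each step applies two transpositions to the predicted ranking, which displace other items, and then re-indexes the rest to define a smaller GPPM, with two cases. The greedy procedure changes neither the ranking nor the measure.
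- The weights in that lemma depend on the optimal ranks of the paired items. A further extremal inequality over all pairings is then needed to reach $C_\phi(p)$ [6, Lemma 5.1]. Here the weights $w_t$ come out of a telescoping sum.
- Each family of losses is treated in [6] through its own constrained minimization. Here the families differ only in the choice of the $e_i$.

*Origin of the Tools* Selecting the heaviest available edge is the classical greedy algorithm for weighted matching. Matchings of violated pairs, weighted by their gaps, are also used to study the distance to monotonicity (see e.g. [10, Section 5]). Summation by parts is a standard device for rearrangement inequalities [9], and the identity used under (b) is the usual property of Bregman divergences [2]. Our contribution is the observation that one greedy matching controls the top-$k$ deficits $G_k$ for all $k$ at once.

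*Average Precision and Expected Reciprocal Rank* The proof of non-calibration in [6] uses four items and a preliminary lemma on the symmetries of the utility function. We borrow from it the use of small mixtures of point masses, but we need no such lemma. Broader negative results are known: [5] rules out convex scoring losses, and [4] characterizes the measures for which sorting by expected utility is consistent.

## 7 Conclusion

The regret of a positional measure is at most $\sum_tw_td_t$, where the $d_t$ are the gaps of a greedy matching of inversions. This inequality yields the criterion for uniform calibration and the three regret bounds of [6]. The proof applies unchanged to any other loss whose regret can be shared among the items as in (3).

## A Proofs

### A.1 Proof of Theorem 3.3

For binary labels, with $\mathrm{AP}(0,\sigma)=0$, the two measures are

$$
\mathrm{AP}(y,\sigma)=\frac1{\|y\|_1}\sum_k\frac{y_{\sigma(k)}}k\sum_{l\le k}y_{\sigma(l)},\qquad
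\mathrm{ERR}(y,\sigma)=\sum_k\frac{y_{\sigma(k)}}{2k}\prod_{l<k}\Big(1-\frac{y_{\sigma(l)}}2\Big).
$$

Suppose that $\ell$ is order-preserving and calibrated with one of them. We show that $u_1=u_2$. Both measures are invariant under relabeling of the items, so the same argument gives $u_i=u_j$ for all $i,j$, a contradiction.

Say that $\pi$ *favors* 1 if all its optimal rankings put item 1 ahead of item 2, and that it favors 2 if they all do the opposite. Let $h(\pi)=U_1(\pi)-U_2(\pi)$. For fixed $\pi$, the ranking regret takes finitely many values. A score vector with small enough surrogate regret therefore has zero ranking regret and no misordered pair. Hence $h(\pi)\ge0$ if $\pi$ favors 1, and $h(\pi)\le0$ if $\pi$ favors 2.

We write only the first three coordinates of a label, the others being zero. Let $\rho=\frac25\delta_{100}+\frac35\delta_{011}$, and let $\rho'$ be its image under the exchange of items 1 and 2. The expected gain from putting 1 ahead of 2 is as follows.

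| Measure | Rankings compared | $\delta_{100}$ | $\delta_{011}$ | $\rho$ |
|---|---|---|---|---|
| AP | $123$ minus $213$ | $1/2$ | $-1/4$ | $1/20$ |
| AP | $312$ minus $321$ | $1/6$ | $-1/6$ | $-1/30$ |
| ERR | $123$ minus $213$ | $1/4$ | $-1/4$ | $-1/20$ |
| ERR | $312$ minus $321$ | $1/12$ | $-1/24$ | $1/120$ |

For each measure, the sign under $\rho$ changes with the position of item 3. Under $\rho'$, all these signs are reversed. For small $\varepsilon>0$, consider

$$
\pi_1=(1-\varepsilon)\delta_{110}+\varepsilon\rho,\qquad \pi_2=(1-\varepsilon)\delta_{001}+\varepsilon\rho',
$$

$$
\pi_3=(1-\varepsilon)\delta_{110}+\varepsilon\rho',\qquad \pi_4=(1-\varepsilon)\delta_{001}+\varepsilon\rho .
$$

Their optimal rankings have items 1, 2, 3 in the top three ranks, because moving a relevant item ahead of an adjacent irrelevant one strictly increases both measures. The dominant mass $\delta_{110}$ forces item 3 to be third, and $\delta_{001}$ forces it to be first. The term of order $\varepsilon$ then decides between items 1 and 2. Thus $\pi_1$ and $\pi_2$ favor one item, while $\pi_3$ and $\pi_4$ favor the other.

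Since $\pi_1+\pi_2=\pi_3+\pi_4$ and $h$ is linear, $h$ vanishes at all four distributions. Now take any $y\in\mathcal Y$. Mixing a small enough amount of $\delta_y$ into $\pi_1$ or $\pi_3$ creates no new optimal ranking, so the favored item does not change. This gives both $h(\delta_y)\ge0$ and $h(\delta_y)\le0$, that is, $u_1(y)=u_2(y)$. □

### A.2 Finite Supervision Spaces

**Proposition A.1** *If $\mathcal Y$ is finite, a loss which is $r$-calibrated on all distributions is uniformly $r$-calibrated on them.*

*Proof* Otherwise there are $\varepsilon>0$, $\pi_m$ and $\mathbf s_m$ with $\operatorname{reg}_\ell(\pi_m,\mathbf s_m)\to0$ and $\operatorname{reg}_r(\pi_m,\mathbf s_m)\ge\varepsilon$. Passing to a subsequence, we may assume $\pi_m\to\pi$. Since $r$ is bounded, $\operatorname{reg}_r(\pi,\mathbf s_m)\ge\varepsilon-o(1)$.

On the other hand, $\pi\le(1+o(1))\pi_m$ coordinatewise and $\ell\ge0$. For every fixed $\mathbf s$, this gives

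$$
L(\pi,\mathbf s_m)\le(1+o(1))\,L(\pi_m,\mathbf s_m)\le(1+o(1))\big(L(\pi_m,\mathbf s)+o(1)\big)\longrightarrow L(\pi,\mathbf s).
$$

Hence $\operatorname{reg}_\ell(\pi,\mathbf s_m)\to0$, which contradicts calibration at $\pi$. □

### A.3 The Constants of Table 1

*Pointwise Losses* Drop the index of the item. By (4), assumption (a) holds with $q=2$ as soon as

$$
\Lambda(z)-\inf\Lambda\ \ge\ \frac2{c^2}\,\big(U-g(z)\big)^2 \tag{5}
$$

for a non-decreasing function $g$ which does not depend on $U$. This is the strong properness inequality of [1].

- **Squared error.** Equality holds in (5) with $g(z)=z$ and $c^2=2$.
- **Logistic.** Let $g(z)=\eta/(1+e^{-z})$. The left-hand side is $\eta$ times the Kullback–Leibler divergence between the Bernoulli laws with parameters $U/\eta$ and $g(z)/\eta$. Pinsker's inequality, $\mathrm{KL}(a\|b)\ge2(a-b)^2$, gives $c^2=\eta$.
- **Exponential.** Write $U=\eta\sin^2a$ and $e^z=\tan b$, with $a,b\in[0,\frac\pi2]$, and let $g(z)=\eta\sin^2b$. Then $c^2=\eta$, because
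$$
\Lambda(z)-\inf\Lambda=\frac{\eta\sin^2(a-b)}{\sin b\cos b}\ge2\eta\sin^2(a-b)\sin^2(a+b)=\frac2\eta\big(U-g(z)\big)^2 .
$$
- **Hinges.** Both have the form $\Lambda(z)=U\varphi(\tau-z)+(\eta-U)\varphi(z)$. Here $\varphi'$ is non-negative, non-decreasing and $\beta$-Lipschitz, and $S(z)=\varphi'(z)+\varphi'(\tau-z)\ge\kappa>0$. The function $g=\eta\varphi'/S$ is non-decreasing, and $\Lambda'=S\,(g-U)$. Since $\Lambda'$ is $\eta\beta$-Lipschitz, one gradient step gives $\Lambda(z)-\inf\Lambda\ge\Lambda'(z)^2/(2\eta\beta)$. Thus (5) holds with $c=2\sqrt{\eta\beta}/\kappa$. The square hinge has $\beta=2$ and $\kappa=2\tau$. The differentiable hinge has $\tau=1$, $\beta=1/\alpha$ and $\kappa=\min(1,1/\alpha)$.

For the differentiable hinge, [6] lists $c=4\sqrt{\eta/\alpha}$. Our constant is no larger when $\alpha\le2$, and it cannot be improved when $\alpha\ge1$. To see the latter, take $n=2$ and $\mathbf U=(\eta/2+\delta,\eta/2-\delta)$, and let $\mathbf s\to(1/2,1/2)$ with $s_1<s_2$. The ranking regret is $2\delta w_1$ and the surrogate regret tends to $\delta^2/(\alpha\eta)$, which forces $c\ge2\sqrt{\alpha\eta}$.

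*Pairwise Losses* For the squared error, $\Lambda_{ij}(z)-\inf\Lambda_{ij}=(U_i-U_j-z)^2$. All these terms vanish at $\mathbf s=\mathbf U$, so (c) holds with $c=1$.

For the logistic loss, take $s_i=\log(U_i+\varepsilon)$, and for the exponential loss take half of this value. As $\varepsilon\to0$, every $\Lambda_{ij}(s_i-s_j)$ tends to its infimum, which gives the first part of (c).

For the second part, let $U_i\ne U_j$. The function $\Lambda_{ij}$ is the corresponding pointwise $\Lambda$ with $U=U_i$ and $\eta=U_i+U_j$, and $g(0)=\eta/2$. If $z(U_i-U_j)\le0$, then $|U_i-g(z)|\ge|U_i-U_j|/2$. Inequality (5) now gives

$$
\Lambda_{ij}(z)-\inf\Lambda_{ij}\ \ge\ \frac{(U_i-U_j)^2}{2(U_i+U_j)}\ \ge\ \frac{(U_i-U_j)^2}{4M},
$$

so (c) holds with $c=2\sqrt M$. □
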